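# Quadratic-Exponential Cost Growth Rates of Finite-Level Quantum Systems Need Not Exist and Cannot Be Computed in General

Claude

*Autonomous unpublished manuscript*

**Abstract.** The growth rate of the quadratic-exponential functional (QEF) bounds the worst-case mean cost of a quantum system under relative entropy uncertainty. For a classical finite Markov chain, this rate is the logarithm of a Perron eigenvalue. We show that no comparable theory exists for finite-level quantum systems. In discrete time, we construct a primitive, controllable system with faithful input states and a cost between 0 and 1 whose QEF has no growth rate over a prescribed compact range of positive risk sensitivities. Its time-averaged cost obeys no large deviation principle, even in the invariant state. In the same class, no algorithm approximates the rate, or the resulting robustness bound, with a nontrivial guaranteed error, even when the rate is known to exist. In contrast, the exact worst-case cost rate exists for every discrete-time finite-level system with a faithful nominal state, and it is computable for controllable systems. Noncomputability extends to primitive Hudson–Parthasarathy systems with scattering and vacuum inputs. Nonexistence extends to exponentially stable systems of this kind with a non-invariant initial state.

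## I. INTRODUCTION

Classical risk-sensitive control rests on the agreement of three quantities: the growth rate of an exponential moment of the accumulated cost, the principal eigenvalue of a tilted generator, and the worst-case mean cost with a relative entropy penalty [4], [5]. The eigenvalue makes the theory computable, and the worst-case interpretation makes it useful for robust design.

These quantities separate when the running costs at different times do not commute. The time-ordered criterion of James [11], [12] retains the tilted generator. The quadratic-exponential functional (QEF) of Vladimirov, Petersen and James [22] retains the ordinary exponential moment. Building on [27], the same authors proved in [23, Theorem 4] that

$$
\limsup_{t\to\infty}\frac1t\sup_{\mathbf D(\rho\|\widehat\rho_t)\le\epsilon t}\operatorname{Tr}(\rho\varphi(t))
\le\inf_{\theta>0}\frac{\epsilon+\gamma(\theta)}{\theta},
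\qquad
\gamma(\theta):=\limsup_{t\to\infty}\frac1t\ln\operatorname{Tr}\big(\widehat\rho_t\,\mathrm e^{\theta\varphi(t)}\big).
\tag{1}
$$

Here $\varphi(t)$ is the accumulated cost, $\widehat\rho_t$ is the nominal system-field state, and $\mathbf D$ is the quantum relative entropy. They also represented the QEF of a linear system as a time-ordered criterion with a history-dependent running cost. This link was developed in [24] in order to transfer useful properties between the two criteria.

The proof of (1) does not use linearity of the dynamics, but applying it requires $\gamma$. For stable linear systems in Gaussian states, under spectral conditions, the upper limit is a limit and has frequency-domain and state-space representations [21], [25]. Finite-level systems are the natural next class, and there are reasons to expect a similar result. Their measurement records obey large deviation principles [2]. So do averages of noncommuting local observables in finite-range Gibbs states and finitely correlated states of quantum spin chains, by a theorem of Ogata [15].

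We show that this expectation is false. For discrete-time finite-level systems with faithful nominal states, we prove the following.

- The left-hand side of (1) is always a limit, and it is computable for controllable systems (Theorem 1).
- Neither $\gamma(\theta)$ nor the right-hand side of (1) can be approximated from the system matrices with any nontrivial guaranteed error. This holds for primitive controllable systems, even when $\gamma$ is a limit (Theorem 2).
- For a suitable primitive controllable system, the normalised logarithm of the QEF oscillates forever across almost all of its possible values, throughout a prescribed compact range of $\theta>0$. The Donsker–Varadhan large deviation principle therefore fails for a stationary finite-level quantum Markov chain (Theorem 3).

Theorem 4 gives continuous-time versions for systems with scattering. Its nonexistence statement uses a non-invariant initial state.

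Theorem 1 starts from the known finite-horizon duality, for which we refer to Rey-Bellet [18]. The constructions use three established ideas: encoding a computation in a self-adjoint operator [6], supplying its argument through the size of the system [8], and Post's argument on reversed steps of a deterministic machine [17]. Related many-body results are the undecidability of the spectral gap [3] and the recent counterexamples to the weak Gibbs property [16], [26]. Here there is a single finite-level system, whose nominal evolution in a fixed basis is a classical Markov chain. The computation takes place only in the powers of its accumulated cost. The main difficulty is that a faithful state supplies every finite configuration, including a forged halting configuration, with probability independent of the horizon. We overcome this by letting each halting run merely double a resource which is expensive to forge in bulk.

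Section II introduces the systems and costs. Section III treats the exact worst-case cost. Section IV constructs the systems used in the negative results, and Section V estimates their exponential moments. Section VI proves noncomputability and nonexistence. Section VII passes to continuous time, and Section VIII concludes.

## II. FINITE-LEVEL SYSTEMS AND THEIR RISK-SENSITIVE COSTS

A system on $\mathbb C^d$ interacts with a sequence of inputs, each a copy of $\mathbb C^m$, through a unitary matrix $U$ on $\mathbb C^d\otimes\mathbb C^m$. Let $U_s$ act as $U$ on the system and the $s$th input. A system operator $X$ evolves as

$$
X(s):=V_s^\dagger XV_s,\qquad V_s:=U_s\cdots U_1,\qquad V_0:=I .
$$

The nominal state is $\widehat\rho_t:=\rho_0\otimes\sigma^{\otimes t}$, and $\mathbf E$ is its expectation. Until Section VII, both $\rho_0$ and $\sigma$ are faithful, that is, positive definite. Every state then has finite relative entropy with respect to $\widehat\rho_t$.

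The running cost is a constant system operator with $0\preccurlyeq C\preccurlyeq I$. It is a quadratic function of a system variable, namely $\sqrt C$. The accumulated cost and the QEF are

$$
\varphi(t):=\sum_{s=0}^{t-1}C(s),\qquad \Xi_\theta(t):=\mathbf E\,\mathrm e^{\theta\varphi(t)} .
$$

For $\theta>0$, let $\underline\gamma(\theta)$ and $\gamma(\theta)$ be the lower and upper limits of $\frac1t\ln\Xi_\theta(t)$. They do not depend on $\rho_0$, because any two faithful initial states dominate positive multiples of each other. For $\epsilon>0$, put

$$
w_t(\epsilon):=\frac1t\max_{\mathbf D(\rho\|\widehat\rho_t)\le\epsilon t}\operatorname{Tr}(\rho\varphi(t)),
\qquad
\overline w(\epsilon):=\inf_{\theta>0}\frac{\epsilon+\gamma(\theta)}\theta .
$$

The normalisation of $C$ gives the trivial bounds

$$
0\le\underline\gamma(\theta)\le\gamma(\theta)\le\theta,\qquad 0\le\overline w(\epsilon)\le1. \tag{2}
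$$

The transition operator is $\mathcal T(X):=\operatorname{Tr}_{\mathbb C^m}((I\otimes\sigma)U^\dagger XU)$. We also use the time-ordered criterion, with a complex parameter $z$:

$$
E_z(t):=\mathbf E(R^\dagger R),\qquad R:=\mathrm e^{zC(t-1)/2}\cdots\mathrm e^{zC(0)/2}.
$$

Averaging over the inputs one at a time gives $E_z(t)=\operatorname{Tr}(\rho_0\mathcal T_z^t(I))$, where $\mathcal T_z(X):=\mathrm e^{\bar zC/2}\mathcal T(X)\mathrm e^{zC/2}$. Since $\mathcal T_z$ is completely positive and $\rho_0$ is faithful,

$$
\lambda(z):=\lim_{t\to\infty}\tfrac1t\ln E_z(t) \tag{3}
$$

exists and is the logarithm of the spectral radius of $\mathcal T_z$.

The system is *primitive* if $\mathcal T^t(X)\to\operatorname{Tr}(\rho_\infty X)I$ for all $X$, with a faithful state $\rho_\infty$. It is *controllable* if any state can be loaded into it through the inputs. Precisely, for each $\eta>0$ there must be an integer $n$ and a channel $\mathcal E$, from states on $\mathbb C^d$ to states of $n$ inputs, such that

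$$
\xi\mapsto\operatorname{Tr}_{\rm inputs}\big(V_n(\rho\otimes\mathcal E(\xi))V_n^\dagger\big) \tag{4}
$$

is within $\eta$ of the identity in diamond norm for every system state $\rho$. Properties of this kind are studied in [1], [13]. We call a system *regular* if $\sigma$ is faithful and the system is primitive and controllable.

## III. THE WORST-CASE COST RATE

The exact dual of the relative entropy constraint is expressed through

$$
G_\theta(t):=\ln\operatorname{Tr}\mathrm e^{H_t},\qquad H_t:=\theta\varphi(t)+I\otimes\ln\sigma^{\otimes t}.
$$

**Theorem 1.** *Suppose $\rho_0$ and $\sigma$ are faithful, and let $\theta,\epsilon>0$.*

*(a) The limit $\mu(\theta):=\lim_tG_\theta(t)/t$ exists and equals $\inf_tG_\theta(t)/t$. Moreover,*

$$
w(\epsilon):=\lim_{t\to\infty}w_t(\epsilon)=\inf_{\theta>0}\frac{\epsilon+\mu(\theta)}{\theta}. \tag{5}
$$

*(b) With $\beta(u):=\frac\pi2(1+\cosh\pi u)^{-1}$,*

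$$
\mu(\theta)\le\underline\gamma(\theta),\qquad
\mu(\theta)\le\int_{\mathbb R}\lambda((1+iu)\theta)\beta(u)\,\mathrm du . \tag{6}
$$

*(c) There is an algorithm which computes $\mu(\theta)$ and $w(\epsilon)$ to any prescribed accuracy, given rational $\theta,\epsilon$ and a controllable system whose matrices have algebraic entries.* $\square$

*Proof.* (a) We have $V_tH_{t+t'}V_t^\dagger=V_tH_tV_t^\dagger+H'_{t'}$, where $H'_{t'}$ is a copy of $H_{t'}$ on the system and the inputs $t+1,\dots,t+t'$. The two terms share only the system factor. The Golden–Thompson inequality $\operatorname{Tr}\mathrm e^{X+Y}\le\operatorname{Tr}(\mathrm e^X\mathrm e^Y)$ thus gives

$$
\mathrm e^{G_\theta(t+t')}\le\operatorname{Tr}(AA')\le\operatorname{Tr}A\operatorname{Tr}A'=\mathrm e^{G_\theta(t)+G_\theta(t')},
$$

where $A,A'\succcurlyeq0$ are the partial traces of the two exponentials over their respective inputs. Fekete's lemma proves the first assertion.

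Put $\mu_t(\theta):=\frac1t\ln\operatorname{Tr}\exp(\theta\varphi(t)+\ln\widehat\rho_t)$. This differs from $G_\theta(t)/t$ by at most $\|\ln\rho_0\|/t$. The Gibbs variational principle and its constrained form [18, Theorems 3.1, 3.2] state that

$$
t\mu_t(\theta)=\max_\rho\big(\theta\operatorname{Tr}(\rho\varphi(t))-\mathbf D(\rho\|\widehat\rho_t)\big),
\qquad
w_t(\epsilon)=\inf_{\theta>0}\frac{\epsilon+\mu_t(\theta)}\theta . \tag{7}
$$

The functions $\mu_t$ are convex and 1-Lipschitz, with $0\le\mu_t(\theta)\le\theta$. They therefore converge to $\mu$ uniformly on compact sets. Values $\theta<\epsilon$ do not affect the infimum in (7), which is at most 1. Since $\mu_t(\theta)/\theta$ is nondecreasing, restricting further to $[\epsilon,\Theta]$ changes the infimum by at most $\epsilon/\Theta$. The same holds for $\mu$, and (5) follows.

(b) The first inequality is Golden–Thompson again. For the second, we use the inequality of Sutter, Berta and Tomamichel [19] for Hermitian matrices $Y_k$ and the Hilbert–Schmidt norm:

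$$
\ln\operatorname{Tr}\exp\Big(2\sum_kY_k\Big)\le\int_{\mathbb R}\ln\Big\|\prod_k\mathrm e^{(1+iu)Y_k}\Big\|_2^2\,\beta(u)\,\mathrm du .
$$

Applied to $\frac\theta2C(t-1),\dots,\frac\theta2C(0),\frac12\ln\widehat\rho_t$, it yields $t\mu_t(\theta)\le\int\ln E_{(1+iu)\theta}(t)\beta(u)\mathrm du$. Since $0\le\ln E_{(1+iu)\theta}(t)\le\theta t$, dominated convergence completes the proof of (6).

(c) For a state $\varpi$ of $n$ inputs, put

$$
J(\varpi):=\frac1n\Big(\theta\min_\rho\operatorname{Tr}\big((\rho\otimes\varpi)\varphi(n)\big)-\mathbf D(\varpi\|\sigma^{\otimes n})\Big).
$$

The trial states $\rho_0\otimes\varpi^{\otimes N}$ in (7) show that $J(\varpi)\le\mu(\theta)$. We claim that the supremum of $J$, over all $n$ and $\varpi$, equals $\mu(\theta)$.

Let $\rho^*$ be the state proportional to $\mathrm e^{H_t}$, with input marginal $\rho^*_{\rm in}$. Subadditivity of entropy gives

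$$
G_\theta(t)\le\theta\operatorname{Tr}(\rho^*\varphi(t))-\mathbf D(\rho^*_{\rm in}\|\sigma^{\otimes t})+\ln d .
$$

Choose $\eta,n,\mathcal E$ as in (4), and let $\varpi:=(\mathcal E\otimes\mathrm{id})(\rho^*)$, a state of $n+t$ inputs. For every initial system state, the resulting mean cost is at least $\operatorname{Tr}(\rho^*\varphi(t))-\eta t$. The Araki–Lieb inequality gives

$$
\mathbf D(\varpi\|\sigma^{\otimes(n+t)})\le\mathbf D(\rho^*_{\rm in}\|\sigma^{\otimes t})+n(\ln m+\|\ln\sigma\|).
$$

Letting $t\to\infty$ and then $\eta\to0$ proves the claim.

Now enumerate the upper bounds $G_\theta(t)/t$, and the lower bounds $J(\varpi)$ for faithful states with rational real and imaginary parts. Stop when two of them are close enough. This computes $\mu(\theta)$. The Lipschitz bound and the restriction to $[\epsilon,\Theta]$ reduce (5) to finitely many such computations. $\blacksquare$

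## IV. SYSTEMS WHOSE COST EXECUTES A PROGRAM

### A. The program

A *program* has a finite set $\mathcal R$ of register values and a finite alphabet $\Sigma$ containing a blank. Each $r\in\mathcal R$ carries one instruction:

> If the tape contains the letter $c$, replace one occurrence by $c'\ne c$ and go to $r'$. Otherwise go to $r''$.

We call these alternatives a *rewriting step* and a *test step*. A *configuration* consists of the register value and the numbers of nonblank letters of each kind. Blanks are regarded as unlimited, so they never cause a test step. Every configuration then has exactly one successor. The instructions of counter machines are of this form, and their halting problem is undecidable [14].

Let $\mathcal M$ be a counter machine with counters $\mathsf z_1,\mathsf z_2,\dots$, finite in number. It receives its argument in $\mathsf z_1$, with the other counters empty. Add letters $\mathsf a,\mathsf b,\mathsf x,\mathsf y$. The letters $\mathsf a,\mathsf b$ are *charged*, and their total number $Q$ is the *charge*. Our program repeats the following round.

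1. Erase all uncharged nonblank letters.
2. While there is an $\mathsf a$, turn it into $\mathsf b$ and write one $\mathsf x$.
3. Alternately erase an $\mathsf x$ and turn an $\mathsf x$ into $\mathsf y$, until no $\mathsf x$ remains. If there is no $\mathsf y$, go to stage 4. Otherwise turn every $\mathsf y$ into $\mathsf x$, write one $\mathsf z_1$, and repeat this stage.
4. Run $\mathcal M$. If it halts, erase its counters and continue.
5. While there is a $\mathsf b$, turn it into $\mathsf a$ and write one more $\mathsf a$.

A round starting with $Q\ge1$ runs $\mathcal M$ on $\lfloor\log_2Q\rfloor$. If $\mathcal M$ halts, the round doubles the charge. No step decreases the charge.

Call an integer $k\ge1$ *accepted* if $\mathcal M$ halts within $2^{j/2}$ steps on each argument $j\in[k,3k]$. Call it *rejected* if $\mathcal M$ halts on none of these arguments.

**Lemma 1.** *Suppose configurations with charges $Q_0$ and $Q$ are joined by a chain of steps, each taken forwards or backwards.*

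*(a) If the chain contains no test steps, or if $\mathcal M$ halts on no argument, then $Q\le2Q_0+1$.*

*(b) If $k$ is rejected and $Q\le8^k$, then $Q\le2Q_0+1+2^{k+1}$.* $\square$

*Proof.* Because successors are unique, having a common future configuration is an equivalence relation. It holds across each step, and hence between the ends of the chain. Thus $Q$ is at most the supremum of the charge along the forward orbit of the configuration with charge $Q_0$. If the chain has no test steps, the same argument applies with the orbit frozen at its first test step.

Charge is created only in stage 5. Until the orbit first leaves that stage, its charge is at most $2Q_0+1$. The extra unit allows for starting in the middle of the loop. Leaving stage 5 requires a test step. Every later doubling requires $\mathcal M$ to halt on a properly prepared argument. This proves (a).

For (b), we may assume $2Q_0+1<8^k$. A round starting with charge in $[2^k,8^k)$ never reaches stage 5. A round starting below $2^k$ keeps the charge below $2^{k+1}$. The charge along the orbit is therefore at most $\max(2Q_0+1,2^{k+1})$. $\blacksquare$

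### B. The interaction

Fix an integer $M\ge2$. The basis of the system is labelled by

$$
v=(r,b,f)\in\mathcal V:=\mathcal R\times\Sigma\times\mathcal F,
\qquad
\mathcal F:=\{1,\dots,M,\mathrm{stop}\}\times2^\Sigma .
$$

Here $r$ is the register and $b$ is a buffer. The monitor $f$ consists of a phase and a set $Z$ of letters. The system is *running* unless its phase is "stop". Put $d:=|\mathcal V|$.

An *ordinary input* is a triple $(\chi,c,u)\in\{0,1\}\times\Sigma\times\mathcal V$. It leaves $r$ unchanged and acts as follows.

- In a phase below $M$, it advances the phase by one.
- In phase $M$, it exchanges $b$ and $c$ and adds the old buffer letter to $Z$. The new phase is 1 if $\chi=0$, and "stop" if $\chi=1$.
- In phase "stop", it changes nothing.

Let $b'$ be the new buffer letter and $c'$ the outgoing letter, so that $(b',c')$ is $(c,b)$ after an exchange and $(b,c)$ otherwise. The new monitor is a function $g(\alpha)$ of the record $\alpha:=(f,\chi,c')$. Let $\mathcal A$ be the set $\mathcal F\times\{0,1\}\times\Sigma$ together with an extra symbol $*$.

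A *resetting input* is a pair $(\alpha,v')\in\mathcal A\times\mathcal V$ for which either $\alpha=*$ or $g(\alpha)$ differs from the monitor of $v'$. Define the interaction on the two kinds of input by

$$
\begin{aligned}
\big((r,b,f);(\chi,c,u)\big)&\mapsto\big((r,b',g(\alpha));(\alpha,u)\big),\\
\big(v;(\alpha,v')\big)&\mapsto\big(v';(\alpha,v)\big).
\end{aligned}
\tag{8}
$$

This is a bijection onto $\mathcal V\times(\mathcal A\times\mathcal V)$. Indeed, an element whose monitor equals $g(\alpha)$ has exactly one preimage, which comes from the first line. Every other element has exactly one preimage, which comes from the second. The input and output alphabets therefore have the same size $m$. Identifying them in any way turns (8) into a permutation matrix $U$.

Choose one ordinary input with $\chi=0$ and blank $c$ as the *default*, and call every other input a *fault*. For $p\in(0,1)$, let $\sigma$ be diagonal, with weight $1-p$ on the default and $p/(m-1)$ on each fault.

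This system is regular. A resetting input replaces the system state by $|v'\rangle\langle v'|$, and every $v'$ occurs. The transition channel thus replaces the state by a fixed faithful state with positive probability, which implies primitivity. The inputs $(*,v')$ span a copy of $\mathbb C^d$ which is swapped with the system. Hence (4) can be made exactly the identity with $n=1$.

### C. The cost

Let $K$ be the symmetric zero-one matrix on $\mathcal R\times\Sigma$ which joins $(r,c)$ to $(r',c')$ for each instruction. Let $K_Z$ be the symmetric zero-one matrix on $\mathcal R$ which joins $r$ to $r''$ for each instruction whose letter $c$ is nonblank and lies outside $Z$. For $\eta\in(0,1)$, put $h:=\eta/(|\mathcal R||\Sigma|)$ and

$$
B:=P+hK\otimes\mathbf 1_{\rm running},
\qquad
T:=h\sum_{Z\subset\Sigma}K_Z\otimes I\otimes\mathbf 1_{(\mathrm{stop},Z)} . \tag{9}
$$

Here $P$ projects onto running states with a charged buffer, and $\mathbf 1$ denotes a monitor projection. Both matrices have nonnegative entries. Each of $B-P$, $T$ and $B-P+T$ has norm at most $\eta$.

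A *history* is a basis label $\omega=(v_0,e_1,\dots,e_t)$ of the system and inputs. Its resetting inputs divide the times $0,\dots,t$ into *blocks*. Each block starts from a label $(r,b,f)$, supplied by $v_0$ or by a resetting input. We call this $r$ the register of the block.

The *cells* of a block which starts running are its initial buffer letter and the letters subsequently exchanged into the buffer with $\chi=0$. A block which starts stopped has no cells. The register and cells of a block determine a configuration of the program.

Let $\mathfrak K_\omega$ be spanned by the histories obtained from $\omega$ by changing the values of registers and cells. Such changes affect neither the blocks nor the phases.

**Lemma 2.** *For $s\le t$, the operators $P(s)$, $B(s)$ and $T(s)$ preserve $\mathfrak K_\omega$ and act on it as follows.*

*If the system is running at time $s$, then $T(s)=0$, $P(s)$ indicates whether the cell in the buffer is charged, and $B(s)-P(s)$ acts as $hK$ on that cell and the register of its block.*

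*If the system is stopped, then $B(s)=P(s)=0$, and $T(s)$ acts as $hK_Z$ on the register of the block. Here $Z$ is the union of the block's initial monitor set and the letters in all its cells.* $\square$

*Proof.* The matrix $V_s$ permutes histories. By (8), the system register in the image of a history equals the register of the current block, and no other coordinate of the image depends on this value. If the system is running, the same is true of the buffer and the cell it holds: that cell enters an output or the monitor only when it leaves the buffer. Changing these coordinates and applying $V_s^\dagger$ therefore changes just the corresponding coordinates of the history. If the system is stopped, every cell of the block has left the buffer and has been recorded in $Z$. The assertions now follow from (9). $\blacksquare$

Thus every off-diagonal entry of these operators performs one step of the program, forwards or backwards, in one block.

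## V. BOUNDS FOR THE EXPONENTIAL MOMENTS

A run of length proportional to $\ell$ appears in an exponential series with a factorial denominator. The next lemma shows that the freedom to choose which cell is rewritten compensates for it, up to a factor exponential in $\ell$.

For $\ell=4^k$, let $x_k\in\mathcal R\times\Sigma^\ell$ have its register at the start of a round, the letter $\mathsf a$ in its first $2^k$ cells, and blanks elsewhere.

**Lemma 3.** *There is an absolute integer constant $c_0\ge1$ with the following property. Fix $\mathcal M$, $\theta,\tau>0$ and $h\in(0,1]$, and put $\kappa:=2c_0(2+\ln(1/h))$. Let $\Phi$ be a symmetric matrix with nonnegative entries whose index set contains $\mathcal R\times\Sigma^\ell$. On this subset, suppose the diagonal entries are at least $\tau Q$, the entries of rewriting steps are at least $h\tau$, and those of test steps are at least $h$. Then, uniformly in $\Phi$, as $k\to\infty$ through accepted values,*

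$$
\ln(\mathrm e^{\theta\Phi})_{x_kx_k}\ge(\theta\tau-\kappa)\ell-o(\ell). \tag{10}
$$

$\square$

*Proof.* Starting from $x_k$, the program completes the rounds with charges $2^j$, $j=k,\dots,2k-1$. For large $k$, round $j$ uses at most $2^{j+1}\le\ell$ cells. Whichever cells are chosen for rewriting, the run ends at the same element $x^*$, which has $\mathsf a$ in every cell. Let $N$ be the length of the run.

Divide the steps into *groups*. Each test step, each step of $\mathcal M$, and each step outside the innermost loops is a group by itself. The remaining groups consist of all rewriting steps of one instruction during one execution of an innermost loop.

Within such a group, the number of cells holding the letter to be replaced strictly decreases. This includes the blanks consumed in stages 2 and 5. A group of size $n$ therefore contributes at least $n!$ choices of cells.

In round $j$, stages 2 and 5 give four groups of size $2^j$. Stage 3 gives three groups of size at most $2^i$ for each $i\le j$. All other groups together contain $O(2^{j/2})$ steps, with an absolute constant once $k$ is large. Summing over the rounds, we obtain an absolute $c_0$ such that

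$$
\sum_{\rm groups}\sqrt n\le\sqrt{c_0\ell}.
$$

In particular, $N\le c_0\ell$, and there are $O(\sqrt\ell)$ test steps.

The inequalities $n!\ge(n/\mathrm e)^n$ and $1+\ln x\le2\sqrt x$ give $n!\ge\ell^n\mathrm e^{-2\sqrt{n\ell}}$. There are thus at least $\ell^N\mathrm e^{-2c_0\ell}$ paths of length $N$ from $x_k$ to $x^*$. Each has weight at least $(h\tau)^N\mathrm e^{-O(\sqrt\ell)}$. With $E:=\tau\ell$, it follows that

$$
(\Phi^N)_{x_kx^*}\ge E^N\mathrm e^{-\kappa\ell/2-o(\ell)} .
$$

Since $\Phi_{x^*x^*}\ge E$, paths which go to $x^*$, wait there, and return give

$$
(\mathrm e^{\theta\Phi})_{x_kx_k}\ge\mathrm e^{-\kappa\ell-o(\ell)}\sum_{n\ge2N}\frac{(\theta E)^n}{n!}.
$$

If $\theta\tau>\kappa$, then $\theta E\ge4N$. By Chebyshev's inequality for the Poisson law, the sum is then at least $\frac12\mathrm e^{\theta E}$ for large $\ell$. If $\theta\tau\le\kappa$, then (10) follows from $(\mathrm e^{\theta\Phi})_{x_kx_k}\ge1$. $\blacksquare$

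We now fix the parameters. Given a rational $\delta\in(0,\frac1{10}]$, put $\eta:=\delta/6$. Together with $\mathcal M$, this determines $h$ and $\kappa$. Choose integers $\nu,M$ and a rational $p>0$, in this order, so that

$$
\nu\ge\frac1\delta+\ln\frac2\eta,\qquad
M\ge\max\Big(\frac{2\nu(\kappa+1)}\eta,\frac2{\eta^2}\Big),\qquad
\nu p\,\mathrm e^{6M/\delta}\le\frac\eta4 . \tag{11}
$$

These choices can be made by an algorithm. The number $\nu$ will be an arrival rate in Section VII.

Take $\rho_0=I/d$, and consider two accumulated costs:

$$
\varphi_1(t):=\sum_{s=0}^{t-1}\big(B(s)+T(s)\big),\qquad
\varphi_2(t):=\sum_{s=0}^{t-1}B(s)+T(t)-T(0). \tag{12}
$$

Write $\Gamma_i(t):=\frac1t\ln\mathbf E\,\mathrm e^{\theta\varphi_i(t)}$ and $t_k:=M4^k+1$.

**Lemma 4.** *(a) For every $\theta>0$ and $i=1,2$, we have $\Gamma_i(t_k)\ge\theta-\eta-o(1)$ as $k\to\infty$ through accepted values.*

*(b) Let $0<\theta\le1/\delta$. If $\mathcal M$ halts on no argument, then $\Gamma_1(t)\le\eta\theta+\eta+o(1)$ as $t\to\infty$. For any $\mathcal M$, we have $\Gamma_2(t_k)\le\eta\theta+\eta+o(1)$ as $k\to\infty$ through rejected values.* $\square$

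*Proof.* The nominal state is diagonal. Hence $\mathbf E\,\mathrm e^{\theta\varphi_i}$ is the average of the positive numbers $(\mathrm e^{\theta\varphi_i})_{\omega\omega}$ over a random history.

(a) Consider a history with one block, initial monitor $(1,\varnothing)$, register and cells given by $x_k$, and $\chi=1$ at input $M\ell$. Let all inputs not needed for this be the default. There are $2^k$ faults, so the history has probability at least $d^{-1}(p/m)^{2^k}(1-p)^{t_k}$.

Each cell spends $M$ time steps in the buffer. By Lemma 2, both operators (12), restricted to $\mathfrak K_\omega$, satisfy the assumptions of Lemma 3 with $\tau=M$. Note that $T(0)$ vanishes on this subspace. Therefore

$$
\Gamma_i(t_k)\ge\theta-\kappa/M+\ln(1-p)-o(1),
$$

and (11) gives (a).

(b) Let $\omega$ have $F$ faults. Consider the histories joined to $\omega$ by chains of nonzero entries of $\varphi_i(t)$. They span a subspace of $\mathfrak K_\omega$ which is invariant under $\varphi_i(t)$.

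The charge $Q_0$ of a block of $\omega$ is at most one more than its number of ordinary faults. Each block after the first begins with a resetting fault. Consequently,

$$
\sum_{\rm blocks}(2Q_0+1)\le3(F+1). \tag{13}
$$

If $\mathcal M$ never halts, Lemma 1(a) shows that (13) bounds the total charge of every history joined to $\omega$.

For $\varphi_2(t_k)$, test steps are available in the last block. They are also available in the first block if it starts stopped, but it then has no cells. Lemma 1(a) applies to all other blocks. For large rejected $k$, the last block has fewer than $8^k$ cells, so Lemma 1(b) applies to it. The total charge is thus at most $3(F+1)+2^{k+1}$.

The diagonal operator $\sum_{s<t}P(s)$ is at most $M$ times the total charge. The rest of $\varphi_i(t)$ has norm at most $\eta(t+2)$. In both cases, it follows that

$$
(\mathrm e^{\theta\varphi_i(t)})_{\omega\omega}\le\exp\big(\theta(\eta t+3MF+o(t))\big),
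$$

uniformly in $\omega$. The average of $\mathrm e^{3\theta MF}$ is at most $(1+p\mathrm e^{3\theta M})^t\le\mathrm e^{\eta t}$, which proves (b). $\blacksquare$

## VI. NONCOMPUTABILITY AND NONEXISTENCE OF THE GROWTH RATE

The running costs below lie between $-3\eta I$ and $(1+3\eta)I$. We normalise them by

$$
X\mapsto\frac{X+3\eta I}{1+6\eta}. \tag{14}
$$

Under this map, a lower bound $(1-2\eta)\theta-\eta$ on a growth rate for all $\theta>0$ implies the lower bound $(1-\delta)\theta-\delta$. An upper bound $\eta\theta+\eta$ for $0<\theta\le1/\delta$ implies the upper bound $\delta\theta+\delta$ on the same range.

**Theorem 2.** *From a rational $\delta\in(0,\frac1{10}]$ and a counter machine $\mathcal N$, one can compute a regular system with rational matrices $U,\sigma,C$ and $0\preccurlyeq C\preccurlyeq I$, such that:*

*(a) $\underline\gamma(\theta)=\gamma(\theta)$ for all $\theta>0$, and $w(\epsilon)\le(\epsilon+2)\delta$ for all $\epsilon>0$;*

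*(b) if $\mathcal N$ halts from empty counters, then $\gamma(\theta)\ge(1-\delta)\theta-\delta$ for all $\theta>0$, and $\overline w(\epsilon)\ge1-\delta$ for all $\epsilon\ge\delta$;*

*(c) otherwise, $\gamma(\theta)\le\delta\theta+\delta$ for $0<\theta\le1/\delta$, and $\overline w(\epsilon)\le(\epsilon+2)\delta$ for all $\epsilon>0$.*

*Consequently, for any fixed $\theta,\epsilon>0$ and $a<\frac12$, no algorithm approximates $\gamma(\theta)/\theta$, and none approximates $\overline w(\epsilon)$, with error at most $a$ on all such systems.* $\square$

*Proof.* Let $\mathcal M$ erase its argument and then run $\mathcal N$. Let $C$ be the image of $B+T$ under (14).

If $\mathcal N$ halts, then $\mathcal M$ halts on $j$ in $j+O(1)$ steps, so every large $k$ is accepted. Otherwise $\mathcal M$ halts on no argument. Lemma 4 gives the bounds on $\gamma$ in (b) and (c). The bounds on $\overline w$ follow from its definition, with $\theta=1/\delta$ in (c).

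For (a), the $t$th input has the form $(*,v')$ with probability $q:=dp/(m-1)$, and $v'$ is then uniformly distributed. On the corresponding subspace, the costs before time $t$ and those from time $t$ onwards act on different tensor factors. Hence, for $\rho_0=I/d$,

$$
\Xi_\theta(t+t')\ge q\,\Xi_\theta(t)\,\Xi_\theta(t'), \tag{15}
$$

and Fekete's lemma gives $\underline\gamma=\gamma$.

Now regard the number $F$ of faults as a diagonal operator. A history has total charge at most $F+1$, so $\varphi_1(t)\preccurlyeq\eta tI+M(F+I)$. The trace of the exponential is monotone with respect to this order. By (11) and (14), we obtain $\mu(\theta)\le\delta\theta+\delta$ for $\theta\le1/\delta$, whether or not $\mathcal N$ halts. Taking $\theta=1/\delta$ in (5) bounds $w$.

Finally, for sufficiently small fixed $\delta$, the values of either $\gamma(\theta)/\theta$ or $\overline w(\epsilon)$ in (b) and (c) are separated by more than $2a$. An approximation algorithm would therefore decide whether $\mathcal N$ halts. $\blacksquare$

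The threshold $\frac12$ is optimal: by (2), always answering $\frac12$ achieves that error. Parts (a) and (b) also show that, for any fixed $\epsilon>0$, the two sides of (1) can be arbitrarily close to 0 and 1, respectively.

Inequality (15) holds because an expensive block can be repeated. In $\varphi_2$, the test steps cancel except at the ends of the time interval, so a block that uses them cannot be repeated.

**Theorem 3.** *For every rational $\delta\in(0,\frac1{10}]$, there is a regular system with rational matrices and a constant cost $0\preccurlyeq C\preccurlyeq I$ such that*

$$
\underline\gamma(\theta)\le\delta\theta+\delta<(1-\delta)\theta-\delta\le\gamma(\theta),
\qquad 3\delta\le\theta\le1/\delta . \tag{16}
$$

*For every faithful initial state, including the invariant state, the spectral distributions of $\varphi(t)/t$ satisfy no large deviation principle with speed $t$.* $\square$

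*Proof.* Let $\mathcal M$ halt on $j\ge1$ exactly when $\lfloor\log_4j\rfloor$ is even. Repeated division decides this in $O(j)$ steps. Then $k=4^i$ is accepted for large even $i$ and rejected for odd $i$. Lemma 4 gives the required estimates for $\varphi_2$ along two subsequences. It remains to realise $\varphi_2$ by a constant cost on a regular system.

Enlarge the system to $\mathbb C^d\otimes\mathbb C^m$, with the second factor serving as a one-step delay. The new interaction applies $U$ to the two factors and then swaps the delay with the incoming input. Put

$$
\widetilde C:=B\otimes I+U^\dagger(T\otimes I)U-T\otimes I .
$$

The initial content of the delay plays the role of the first input of the original system. With this identification, $\widetilde C(s)=B(s)+T(s+1)-T(s)$, and these terms sum to $\varphi_2(t)$. Let $C$ be the image of $\widetilde C$ under (14). This gives (16) for the initial state $(I/d)\otimes\sigma$, and hence for every faithful initial state.

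Every state of the enlarged system converges to $\rho_\infty\otimes\sigma$, so the system is primitive. Any state can be loaded exactly with two inputs. The first carries its $\mathbb C^d$ part in the span of the labels $(*,v')$, and the second carries its $\mathbb C^m$ part. The enlarged system is therefore regular.

The spectral distributions of $\varphi(t)/t$ are supported in $[0,1]$. If they satisfied a large deviation principle, Varadhan's lemma [4, Theorem 4.3.1] would give $\underline\gamma=\gamma$, contrary to (16). $\blacksquare$

By (3), the QEF in Theorem 3 is not reproduced, even up to a subexponential factor, by the time-ordered criterion of any system from Section II. Thus the representation in [23, Theorem 3] has no general counterpart with a constant cost on a finite-level system.

## VII. QUANTUM STOCHASTIC SYSTEMS IN CONTINUOUS TIME

Consider now a system on $\mathbb C^d$ driven by finitely many vacuum fields, with Hudson–Parthasarathy equation [10]

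$$
\mathrm dV=\Big(\sum_{j,k}(S-I)_{jk}\mathrm d\Lambda_{jk}+\sum_jL_j\mathrm dA_j^\dagger-\sum_{j,k}L_j^\dagger S_{jk}\mathrm dA_k-\big(iH+\tfrac12\sum_jL_j^\dagger L_j\big)\mathrm dt\Big)V .
$$

Here $A_j$, $A_j^\dagger$ and $\Lambda_{jk}$ are the annihilation, creation and gauge processes, $S$ is the scattering matrix, and $V_0=I$. Put $\varphi(t):=\int_0^tV_s^\dagger CV_s\,\mathrm ds$, and define $\underline\gamma$ and $\gamma$ using any faithful initial system state. The system is *stable* if all solutions of its master equation converge exponentially to one state. It is *primitive* if, in addition, this state is faithful.

**Theorem 4.** *Let $\delta\in(0,\frac1{10}]$ be rational.*

*(a) From a counter machine $\mathcal N$, one can compute a primitive system $(S,L,H)$ with algebraic coefficients and a rational cost $0\preccurlyeq C\preccurlyeq I$, such that $\underline\gamma=\gamma$ and the bounds on $\gamma$ in Theorem 2(b), (c) hold. Hence, for fixed $\theta>0$ and $a<\frac12$, no algorithm approximates $\gamma(\theta)/\theta$ with error at most $a$ on all primitive systems.*

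*(b) There is a stable system with a constant cost $0\preccurlyeq C\preccurlyeq I$ for which (16) holds. Its invariant state is not faithful, so the initial states in question are not invariant.* $\square$

*Proof.* We use the Poisson dilation of the interaction (8); see [7]. Take $m^2$ field channels and

$$
\phi:=\sum_e\sqrt{\sigma_{ee}}\,|e,e\rangle,\qquad S:=U\otimes I_m,\qquad L:=\sqrt\nu\,S(I_d\otimes\phi),\qquad H:=0 .
$$

This is the series product [9] of a field displacement by $\sqrt\nu\,\phi$ and the pure scattering system $(S,0,0)$. The displaced vacuum consists of photons arriving at Poisson times of rate $\nu$, each in the state $\phi$, which purifies $\sigma$. Scattering preserves the arrival times and applies $U$ at each of them.

The generator of the master equation is therefore the dual of $\nu(\mathcal T-\mathrm{id})$, and the system is primitive. Conditionally on the arrival times, the integral of the cost $B+T$ is

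$$
\Phi_t=\sum_{n\ge0}\Delta_n\big(B(n)+T(n)\big).
$$

Here $B(n),T(n)$ are the discrete-time operators, and $\Delta_n$ is the time in $[0,t]$ during which exactly $n$ photons have arrived. The exponential moment is the average of $(\mathrm e^{\theta\Phi_t})_{\omega\omega}$ over arrival times and histories. All entries of $\Phi_t$ are nonnegative. We let $C$ be the image of $B+T$ under (14).

*Lower bound.* Let $k$ be accepted, $\ell=4^k$, and $t=\lceil(1+\eta)M\ell/\nu\rceil+1$. Require the initial label and the first $M\ell$ inputs to be as in the proof of Lemma 4(a). Require each cell to stay in the buffer for a time between $(1-\eta)M/\nu$ and $(1+\eta)M/\nu$. These $\ell$ events are independent. By Chebyshev's inequality and (11), each has probability at least $\frac12$. Finally, require no arrival for one unit of time after the system stops.

The total probability is at least

$$
d^{-1}(p/m)^{2^k}(1-p)^{M\ell}\,2^{-\ell}\mathrm e^{-\nu}.
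$$

Lemma 3 applies with $\tau=(1-\eta)M/\nu$. Along these horizons, the lower limit of the normalised logarithmic moment is thus at least

$$
\frac{1-\eta}{1+\eta}\,\theta-\frac{\nu(\kappa+1)}M-2p\nu\ \ge\ (1-2\eta)\theta-\eta . \tag{17}
$$

*Upper bound.* Let $t$ be an integer, and let $Y$ count the intervals $(i,i+1)$, $0\le i<t$, which contain no arrival. Any $n$ of the lengths $\Delta_j$ have sum at most $2n+Y$. If all histories joined to $\omega$ have total charge at most $3(F+1)+o(t)$, it follows as in Lemma 4(b) that

$$
(\mathrm e^{\theta\Phi_t})_{\omega\omega}\le\exp\big(\theta(\eta t+6MF+Y+o(t))\big).
$$

The faults form a Poisson process of rate $\nu p$, and the unit intervals are independent. For $\theta\le1/\delta$, the average of $\mathrm e^{\theta(6MF+Y)}$ is therefore at most

$$
\big(\mathrm e^{\theta-\nu}+\exp(\nu p\,\mathrm e^{6\theta M})\big)^t\le\big(\tfrac\eta2+\mathrm e^{\eta/4}\big)^t\le\mathrm e^{\eta t}. \tag{18}
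$$

This gives the upper bound $\eta\theta+\eta$ whenever the charge estimate holds.

*Part (a).* Use the machine $\mathcal M$ from Theorem 2. If $\mathcal N$ halts, (17) applies. Otherwise (13) supplies the charge estimate, and (18) applies.

To see that the limit exists, condition on there being exactly one arrival in $(t,t+1]$, of the form $(*,v')$. Dropping the cost over this interval decreases all matrix entries. As in (15), we obtain

$$
\Xi_\theta(t+t'+1)\ge q\nu\mathrm e^{-\nu}\,\Xi_\theta(t)\,\Xi_\theta(t').
$$

Thus $\ln(q\nu\mathrm e^{-\nu}\Xi_\theta(t-1))$ is superadditive and locally bounded for $t\ge1$, and Fekete's lemma applies.

*Part (b).* Use the machine from Theorem 3. Give probability zero to all resetting inputs whose label $v'$ is running, and distribute $p$ equally over the remaining faults. Resets still occur at a positive rate, so the system is stable. Its invariant state is supported on stopped labels. Estimate (17) is unchanged.

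Now only the first block of a history of positive probability can have cells. Let $k$ be rejected and $t=4^k$. The probability of at least $8^k$ arrivals decays faster than every exponential in $t$, so this event is negligible. Outside it, Lemma 1(b) bounds the total charge by $3(F+1)+2^{k+1}$. Hence (18) applies along these horizons. Normalisation (14) gives (16). $\blacksquare$

## VIII. CONCLUSION

For discrete-time finite-level systems with faithful nominal states, the three quantum counterparts of the classical risk-sensitive growth rate behave very differently. The time-ordered rate is the logarithm of a spectral radius. The relative entropy dual always exists and is computable under controllability. The QEF rate can fail to exist for regular systems, and it admits no nontrivial general approximation algorithm even when it exists. The existence and computation results for linear Gaussian systems therefore depend on more than stability and a finite number of system variables. For finite-level robustness analysis, (5) and the second inequality in (6) provide alternatives to (1).

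The examples mix slowly and rely on exact structure of $U$ and $C$. We make no claim about generic systems, or about $\theta\to0$ for a fixed system. In continuous time, two questions are not settled here: whether the rate can fail to exist for a primitive system, and whether either phenomenon occurs without scattering, that is, with $S=I$, as in the quasilinear systems of [20].

## REFERENCES

[1] D. Burgarth and V. Giovannetti, Full control by locally induced relaxation, *Phys. Rev. Lett.*, vol. 99, 2007, 100501.

[2] F. Carollo, J. P. Garrahan and R. L. Jack, Large deviations at level 2.5 for Markovian open quantum systems: quantum jumps and quantum state diffusion, arXiv:2101.04138, 2021.

[3] T. S. Cubitt, D. Perez-Garcia and M. M. Wolf, Undecidability of the spectral gap, *Nature*, vol. 528, 2015, pp. 207–211.

[4] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed., Springer, New York, 1998.

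[5] P. Dupuis, M. R. James and I. R. Petersen, Robust properties of risk-sensitive control, *Math. Control Signals Syst.*, vol. 13, 2000, pp. 318–332.

[6] R. P. Feynman, Quantum mechanical computers, *Found. Phys.*, vol. 16, 1986, pp. 507–531.

[7] A. Frigerio and H. Maassen, Quantum Poisson processes and dilations of dynamical semigroups, *Probab. Theory Related Fields*, vol. 83, 1989, pp. 489–508.

[8] D. Gottesman and S. Irani, The quantum and classical complexity of translationally invariant tiling and Hamiltonian problems, *Theory of Computing*, vol. 9, 2013, pp. 31–116.

[9] J. Gough and M. R. James, The series product and its application to quantum feedforward and feedback networks, *IEEE Trans. Automat. Contr.*, vol. 54, 2009, pp. 2530–2544.

[10] R. L. Hudson and K. R. Parthasarathy, Quantum Ito's formula and stochastic evolutions, *Commun. Math. Phys.*, vol. 93, 1984, pp. 301–323.

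[11] M. R. James, Risk-sensitive optimal control of quantum systems, *Phys. Rev. A*, vol. 69, 2004, 032108.

[12] M. R. James, A quantum Langevin formulation of risk-sensitive optimal control, *J. Opt. B*, vol. 7, 2005, pp. S198–S207.

[13] B. Kümmerer and H. Maassen, A scattering theory for Markov chains, *Infin. Dimens. Anal. Quantum Probab. Relat. Top.*, vol. 3, 2000, pp. 161–176.

[14] M. L. Minsky, *Computation: Finite and Infinite Machines*, Prentice-Hall, Englewood Cliffs, 1967.

[15] Y. Ogata, Large deviations in quantum spin chains, *Commun. Math. Phys.*, vol. 296, 2010, pp. 35–68.

[16] L. Pettinari, A finite-range, translation-invariant counterexample to weak Gibbsianity, arXiv:2610.41871, 2026.

[17] E. L. Post, Recursive unsolvability of a problem of Thue, *J. Symbolic Logic*, vol. 12, 1947, pp. 1–11.

[18] L. Rey-Bellet, Quantum robustness via sandwiched Rényi divergences, arXiv:2611.12738, 2026.

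[19] D. Sutter, M. Berta and M. Tomamichel, Multivariate trace inequalities, *Commun. Math. Phys.*, vol. 352, 2017, pp. 37–58.

[20] I. G. Vladimirov and I. R. Petersen, Measuring decoherence by commutation relations decay for quasilinear quantum stochastic systems, arXiv:2210.06757, 2022.

[21] I. G. Vladimirov and I. R. Petersen, State-space computation of quadratic-exponential functional rates for linear quantum stochastic systems, arXiv:2201.10492, 2022.

[22] I. G. Vladimirov, I. R. Petersen and M. R. James, Multi-point Gaussian states, quadratic-exponential cost functionals, and large deviations estimates for linear quantum stochastic systems, arXiv:1707.09302, 2017.

[23] I. G. Vladimirov, I. R. Petersen and M. R. James, Risk-sensitive performance criteria and robustness of quantum systems with a relative entropy description of state uncertainty, *Proc. 23rd MTNS*, Hong Kong, 2018; arXiv:1802.00250.

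[24] I. G. Vladimirov, I. R. Petersen and M. R. James, Lie-algebraic connections between two classes of risk-sensitive performance criteria for linear quantum stochastic systems, arXiv:1903.00710, 2019.

[25] I. G. Vladimirov, I. R. Petersen and M. R. James, Quadratic-exponential functionals of Gaussian quantum processes, arXiv:2103.09279, 2021.

[26] M. Wesle, A counterexample to the weak Gibbs and regularity conjectures, arXiv:2611.06617, 2026.

[27] N. Yamamoto and L. Bouten, Quantum risk-sensitive estimation and robustness, *IEEE Trans. Automat. Contr.*, vol. 54, 2009, pp. 92–107.
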